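\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}

\begin{document}

\title{The Weighted Markov-Dubins Problem: Three Candidate Paths and the Minimal List of Path Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article solves the weighted Markov-Dubins problem, in which a forward-moving vehicle in the obstacle-free plane has separate minimum radii for left and right turns, and pays for its length and for each radian of turning. The two turn penalties are non-negative and not both zero. It was known that a least-cost path can be found among $21$ candidates. Here, a least-cost path is obtained in closed form for every prescribed net change of heading. As a consequence, three explicit candidates suffice for any pair of configurations, and two suffice if left and right turns have the same total cost per radian. Neither number can be lowered by dropping a candidate. Further, the smallest list of path types that serves all pairs of configurations is determined for all radii and penalties. It has exactly $21$ members if the cost per radian of the cheaper turn exceeds an explicit threshold, and exactly $17$ members otherwise. The proofs reduce the problem to the choice of the interval of headings visited by the vehicle.
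\end{abstract}

\section{Introduction}

A fixed-wing aircraft flying at a constant speed is commonly modeled as a point that moves forward along a planar curve of bounded curvature. Dubins \cite{Dubins} proved that a shortest such curve between two configurations is of type $CSC$ or $CCC$, possibly with some segments missing. In this notation, $S$ is a straight segment, and $C$ is a left ($L$) or right ($R$) arc of the smallest permitted radius. Proofs based on Pontryagin's principle were given in \cite{Sussmann,Boissonnat}.

A list of types does not tell which type is optimal for given configurations. For the classical problem, this synthesis question was treated in \cite{Bui}, and rules that reduce the number of paths to be compared were developed in \cite{Shkel,Huang}. Bakolas and Tsiotras \cite{Bakolas} treated unequal left and right radii. Paths with a prescribed total turning have been studied as well. Ayala \cite{Ayala} listed the types of the shortest ones. Saldanha and Z\"uhlke \cite{SZ} classified such paths according to whether their headings fill an interval of length less than, equal to, or greater than $\pi$, and showed that the first class has a unique shortest member when it is non-empty. In all of these works, the cost is the length.

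Kumar, Darbha, Manyam, and Casbeer \cite{KDMC} added penalties $\mu_L$ and $\mu_R$ on left and right turning, to model, for instance, a damaged aircraft. Their main result \cite[Theorem~16]{KDMC} is that $21$ types, of up to five segments, suffice. To solve an instance, the candidates of all these types are generated and compared. Whether all $21$ types are needed was not determined, and no sharper result for the weighted problem appears to be available.

For all positive radii and all $\mu_L,\mu_R\ge0$ with $\mu_L+\mu_R>0$, that theorem is improved here in two ways.
\begin{enumerate}
\item For given configurations, only three explicit paths have to be compared, and only two if both turns have the same total cost per radian (Theorem~\ref{thm:three}).
\item The types that can be optimal are determined exactly. There is a unique smallest sufficient list, and it has $17$ or $21$ members according to an explicit inequality between the parameters (Theorem~\ref{thm:types}).
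\end{enumerate}
Both results rest on a closed-form solution of the problem with a prescribed net turn (Theorem~\ref{thm:class}).

The proofs do not use Pontryagin's principle or the results of \cite{KDMC}, but they borrow some ideas. The interval of headings, the critical role of the length $\pi$, and the use of a parallel curve to handle unequal radii appear in \cite{SZ}. Straight segments are inserted at chosen headings in \cite{SZ}, and are moved between points of equal heading in \cite{KDMC}. Describing a curve by the length it spends in each direction is a standard device of convex geometry. The new step is to combine these into an exact formula for the least cost, which can then be minimized explicitly.

The problem is stated in Section~II and solved in Section~III. Section~IV contains examples, and Section~V concludes the article.

\section{Problem Formulation}

The plane is identified with $\mathbb{C}$. A configuration is a position together with a heading modulo $2\pi$. Let $r_L,r_R>0$. A \emph{path} consists of a duration $t_f\ge0$, a Lipschitz heading $\alpha:[0,t_f]\to\mathbb{R}$, and a position $z(t)$ such that, almost everywhere,
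\begin{align}
\dot z=e^{i\alpha},\qquad -1/r_R\le\dot\alpha\le 1/r_L .
\end{align}
With $\dot\alpha_\pm=\max(\pm\dot\alpha,0)$, its cost is
\begin{align}
J=\int_0^{t_f}\left(1+\mu_L\dot\alpha_+ +\mu_R\dot\alpha_-\right)dt,
\end{align}
where $\mu_L,\mu_R\ge0$ and $\mu_L+\mu_R>0$. A path is \emph{optimal} if it has the least cost among the paths from $(z_0,\alpha_0)$ to $(z_f,\alpha_f)$. Subpaths of optimal paths are optimal. This is the problem of \cite{KDMC}. There, $\dot\alpha=u_L-u_R$ with two non-negative controls, but using both at once only increases the cost.

The following constants are used throughout:
\begin{gather*}
c_L=r_L+\mu_L,\qquad c_R=r_R+\mu_R,\\
r=r_L+r_R,\qquad \mu=\mu_L+\mu_R,\qquad c=r+\mu .
\end{gather*}
Thus, $c_L$ and $c_R$ are the total costs per radian of $L$ and $R$ arcs. A subscript on $L$ or $R$ denotes an angle, and a subscript on $S$ denotes a length. The \emph{type} of a concatenation of such segments is the word formed by its maximal segments of positive length.

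The \emph{net turn} of a path is $\Delta=\alpha(t_f)-\alpha(0)$, which lies in $\alpha_f-\alpha_0+2\pi\mathbb{Z}$. For given configurations, $V(\Delta)$ denotes the infimum of the cost over the paths with net turn $\Delta$. A path that attains it is called \emph{$\Delta$-optimal}.

Two symmetries will be used. \emph{Mirroring} reflects the plane and exchanges $L$ with $R$, both in the path and in the parameters. It changes the sign of $\Delta$. \emph{Reversal} replaces $\alpha(t)$ by $\alpha(0)+\alpha(t_f)-\alpha(t_f-t)$. It reads the segments backwards, preserves $\Delta$, and reflects $z_f-z_0$ in the line that bisects the two end headings. Both operations preserve the cost, and both map paths with common end configurations to paths with common end configurations. Hence, they preserve optimality, $\Delta$-optimality, and uniqueness.

\section{Characterization of the Optimal Paths}

The problem is first solved for a fixed net turn, and the net turns are compared afterwards. In the first two subsections, $\Delta=2\delta\ge0$, and the plane is rotated so that $\alpha(0)=-\delta$ and $\alpha(t_f)=\delta$.

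\subsection{Reduction to an interval of headings}

The center of the right turning circle is $z-ir_Re^{i\alpha}$. Its displacement along a path is
\begin{align}\label{eq:D}
D=z_f-z_0+2r_R\sin\delta=\int_0^{t_f}(1+r_R\dot\alpha)e^{i\alpha}\,dt .
\end{align}
For fixed $\delta$, prescribing $z_f-z_0$ is the same as prescribing $D$. Reversal replaces $D$ by its conjugate.

An interval $I=[a,b]=[m-h,m+h]$ is called \emph{admissible} if it contains $[-\delta,\delta]$, that is, if $|m|\le h-\delta$. The range of $\alpha$ is always admissible. Define
\begin{align}
w(I)&=D-r\int_Ie^{i\theta}d\theta=D-2re^{im}\sin h,\\
K(I)&=\{\ell e^{i\theta}:\ell\ge0,\ \theta\in I\}.
\end{align}
If $h\ge\pi$, then $K(I)=\mathbb{C}$. If $h\le\pi$, then, with $w=w(I)$,
\begin{align}\label{eq:cone}
w\in K(I)\iff X:=\Rea(we^{-im})\ge|w|\cos h .
\end{align}
Let $g(I)$ be the infimum of $\nu(I)$ over the finite non-negative measures $\nu$ on $I$ with $\int e^{i\theta}d\nu=w(I)$, and let $g(I)=\infty$ if there is no such measure. The measure $\nu$ will describe the straight segments. Finally, set
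\begin{align}
F(I)=c|I|+g(I).
\end{align}

\begin{lemma}\label{lem:g}
Let $w=w(I)$. Then $g(I)\ge|w|$, and the following statements hold.
\begin{enumerate}
\item If $w\in K(I)$, then $g(I)=|w|$. The minimizing measures are those of mass $|w|$ carried by $\{\theta\in I:|w|e^{i\theta}=w\}$.
\item If $w\notin K(I)$ and $h\le\pi/2$, then $g(I)=\infty$.
\item If $w\notin K(I)$ and $h>\pi/2$, then $h<\pi$ and $w=\ell_ae^{ia}+\ell_be^{ib}$ with unique $\ell_a,\ell_b>0$. Moreover, $g(I)=\ell_a+\ell_b=X/\cos h$. The only minimizing measure has masses $\ell_a$ at $a$ and $\ell_b$ at $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound and statement 1) are the triangle inequality and its equality case. Statement 2) holds because $K(I)$ is a closed convex cone when $h\le\pi/2$. In 3), the complement of $K(I)$ is the open convex cone spanned by $e^{ia}$ and $e^{ib}$, which gives $\ell_a$ and $\ell_b$. Every feasible measure satisfies
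\[
X=\int_I\cos(\theta-m)\,d\nu\ge\nu(I)\cos h,
\]
with equality exactly when it is carried by $\{a,b\}$. Division by $\cos h<0$ completes the proof.
\end{proof}

The \emph{skeleton} of $I$ is the path $R_{-\delta-a}L_{b-a}R_{b-\delta}$, whose heading runs from $-\delta$ down to $a$, up to $b$, and down to $\delta$. If $\Delta=0$, the path $L_bR_{b-a}L_{-a}$ is also called a skeleton.

\begin{lemma}\label{lem:red}
Every path between the given configurations with net turn $\Delta$ and heading range $I$ satisfies
\begin{align}\label{eq:lower}
J+c_R\Delta\ge F(I).
\end{align}
If $F(I)<\infty$, equality is attained. The paths attaining it are exactly those obtained from a skeleton of $I$ by inserting straight segments of total length $\nu(\{\theta\})$ at each heading $\theta$, where $\nu$ is a minimizing measure for $g(I)$.
\end{lemma}
\begin{proof}
Let $s=1-r_L\dot\alpha_+-r_R\dot\alpha_-$, so that $s\ge0$. Using \eqref{eq:D} and $\Delta=\int\dot\alpha\,dt$,
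\begin{align}\label{eq:ident}
\begin{split}
D&=\int(s+r\dot\alpha_+)e^{i\alpha}\,dt,\\
J+c_R\Delta&=\int(s+c\dot\alpha_+)\,dt .
\end{split}
\end{align}
Choose times with $\alpha(t_a)=a$ and $\alpha(t_b)=b$, and let $\varphi\ge0$ be continuous. If $t_a\le t_b$, integration over $[t_a,t_b]$ gives $\int\varphi(\alpha)\dot\alpha_+dt\ge\int_a^b\varphi$. If $t_b<t_a$, integration over $[0,t_b]$ and $[t_a,t_f]$ gives
\begin{align}\label{eq:other}
\int\varphi(\alpha)\dot\alpha_+dt\ge\int_{-\delta}^b\varphi+\int_a^{\delta}\varphi=\int_a^b\varphi+\int_{-\delta}^{\delta}\varphi .
\end{align}
In both cases, the image of the measure $\dot\alpha_+dt$ under $\alpha$ equals Lebesgue measure on $I$ plus a non-negative measure $\eta$. Let $\nu$ be the sum of $r\eta$ and the image of $s\,dt$ under $\alpha$. Then \eqref{eq:ident} becomes
\begin{align}\label{eq:meas}
\begin{split}
w(I)&=\int_Ie^{i\theta}d\nu,\\
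J+c_R\Delta&=c|I|+\nu(I)+\mu\,\eta(I).
\end{split}
\end{align}
This proves \eqref{eq:lower}.

Since $\mu>0$, equality holds exactly when $\eta=0$ and $\nu$ is minimizing. Suppose so. Then $\int\dot\alpha_+dt=b-a$. If $t_a\le t_b$, this forces $\alpha$ to be non-decreasing on $[t_a,t_b]$ and non-increasing on each of the two remaining intervals. If $t_b<t_a$, then \eqref{eq:other} forces $\Delta=0$, and $\alpha$ is successively non-decreasing, non-increasing, and non-decreasing. By Lemma~\ref{lem:g}, $\nu$ has finite support. Hence, $s=0$ almost everywhere outside finitely many level sets of $\alpha$, and each of these is a union of at most three intervals. The path is therefore a skeleton with straight segments inserted as stated.

Conversely, such a path has $\eta=0$ and the given measure $\nu$. By \eqref{eq:meas}, it has the required value of $D$ and attains equality.
\end{proof}

It remains to minimize $F$ over the admissible intervals.

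\begin{lemma}\label{lem:shrink}
If $I'\subset I$ are admissible and $w(I')\in K(I')$, then $F(I)\ge F(I')+\mu(|I|-|I'|)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:g}, $g(I')=|w(I')|$ and $g(I)\ge|w(I)|\ge|w(I')|-r(|I|-|I'|)$. The claim follows from $c=r+\mu$.
\end{proof}

\subsection{Optimal paths for a prescribed net turn}

If $\delta\ge\pi$, Lemma~\ref{lem:shrink} shows that $[-\delta,\delta]$ is the only minimizer of $F$. Hence, $\delta<\pi$ is assumed in the next four lemmas. An admissible interval with $h>\pi$ then contains one with $h=\pi$, which has a smaller value of $F$ by Lemma~\ref{lem:shrink}. Thus, only $h\in[\delta,\pi]$ has to be considered.

After a reversal, if necessary, $D=de^{i\psi}$ with $d\ge0$ and $\psi\in[0,\pi]$. If $d=0$, set $\psi=0$. Define
\begin{gather*}
\sigma=\delta+\psi,\qquad \tau(h)=\max(\sigma,h),\\
m(h)=\min(\psi,h-\delta),\qquad I_h=[m(h)-h,\,m(h)+h].
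\end{gather*}
The intervals $I_h$ are admissible and increase with $h$, and $I_\delta=[-\delta,\delta]$. The left endpoint of $I_h$ is $\psi-\tau(h)$, and
\begin{align}\label{eq:wh}
w(I_h)e^{-im(h)}=de^{i(\tau(h)-h)}-2r\sin h .
\end{align}
Here, $\tau(h)-h=\psi-m(h)\in[0,\pi]$, so the imaginary part of \eqref{eq:wh} is non-negative.

\begin{lemma}\label{lem:pos}
If $I$ is admissible with half-length $h\le\pi$, then $F(I)\ge F(I_h)$. If $d>0$, $h<\pi$, and $F(I)=F(I_h)<\infty$, then either $I=I_h$, or $\psi=\pi$ and $I=-I_h$.
\end{lemma}
\begin{proof}
If $h=0$, there is only one admissible interval. If $d=0$ or $h=\pi$, then $F(I)$ does not depend on $m$. Let $d>0$ and $0<h<\pi$, and let $\chi\in[0,\pi]$ be the angle between $e^{i\psi}$ and $e^{im}$. On $|m|\le h-\delta$, the angle $\chi$ is smallest at $m(h)$, and also at $-m(h)$ if $\psi=\pi$, but nowhere else. Now
\begin{align*}
X&=d\cos\chi-2r\sin h,\\
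|w|^2&=d^2+4r^2\sin^2h-4rd\sin h\cos\chi .
\end{align*}
Thus, decreasing $\chi$ strictly increases $X$ and strictly decreases $|w|$. For $h\le\pi/2$, this preserves condition \eqref{eq:cone}, under which $g=|w|$. For $h>\pi/2$, Lemma~\ref{lem:g} and \eqref{eq:cone} give $g=\max(|w|,X/\cos h)$, and both terms strictly decrease.
\end{proof}

One variable is left. Its optimal value is determined by two numbers, $h_K$ and $h_Q$. Let $h_K$ be the smallest $h\in[\delta,\pi]$ with $w(I_h)\in K(I_h)$. It exists because \eqref{eq:cone} is a closed condition that holds at $h=\pi$. To compute it, set
\[
Z=de^{i\sigma}-ir .
\]
If $|Z|\ge r$, let $h_1\in[0,\pi)$ be defined by
\begin{align}
Z=\left(\sqrt{|Z|^2-r^2}-ir\right)e^{2ih_1}.
\end{align}

\begin{lemma}\label{lem:hK}
The number $h_K$ is given by the first applicable case below.
\begin{enumerate}
\item[(K1)] If $D-2r\sin\delta\in K(I_\delta)$, then $h_K=\delta$.
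\item[(K2)] If $|Z|\ge r$ and $\delta\le h_1\le\sigma$, then $h_K=h_1$. Further, $w(I_{h_K})=\sqrt{|Z|^2-r^2}\,e^{ib}$, where $b=2h_K-\delta$.
\item[(K3)] Otherwise, $h_K=\pi-\arcsin\frac{d}{2r}>\max(\sigma,\pi/2)$.
\end{enumerate}
Case (K3) applies whenever $0<d<2r\sin\sigma$.
\end{lemma}
\begin{proof}
For $h\le\sigma$, the interval $I_h$ is $[-\delta,b]$ with $b=2h-\delta$, and evaluating $w(I_h)$ gives
\begin{align}\label{eq:Z}
Z=\left(w(I_h)e^{-ib}-ir\right)e^{2ih}.
\end{align}
So, for $h\le\sigma$ and $h<\pi$, the vector $w(I_h)$ is a non-negative multiple of $e^{ib}$ exactly when $|Z|\ge r$ and $h=h_1$.

Case (K1) is the definition. Suppose that $h_K>\delta$, and let $w=w(I_{h_K})$. By continuity, \eqref{eq:cone} is an equality at $h_K$. As the imaginary part of \eqref{eq:wh} is non-negative,
\begin{align}\label{eq:bdry}
we^{-im(h_K)}=|w|e^{ih_K}.
\end{align}
If $h_K=\pi$, this reads $de^{i(\tau(\pi)-\pi)}=-d$. Since $0\le\tau(\pi)-\pi\le\delta<\pi$, it follows that $d=0$, and so $\sigma=\delta<h_K$. Hence, if $h_K\le\sigma$, then $h_K<\pi$, and $h_K=h_1$ by \eqref{eq:Z} and \eqref{eq:bdry}. Conversely, the conditions in (K2) imply $h_K\le h_1\le\sigma$. This proves (K2).

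In the remaining case, $h_K>\sigma$, and the left side of \eqref{eq:bdry} is the real number $d-2r\sin h_K$. It vanishes, because either $\sin h_K>0$, or $h_K=\pi$ and $d=0$. For $h$ slightly below $h_K$, the condition $w(I_h)\notin K(I_h)$ gives $d<2r\sin h$. Thus, $h_K>\pi/2$, which proves (K3).

Finally, in cases (K1) and (K2), $h_K\le\sigma$ and $h_K<\pi$. By \eqref{eq:wh}, $w(I_{h_K})=\ell e^{i\theta}$ with $\ell\ge0$ and $\theta\in[m(h_K),b]$. Then \eqref{eq:Z} gives $|Z|^2=\ell^2+r^2+2\ell r\sin(b-\theta)\ge r^2$. Since also $|Z|^2=r^2+d(d-2r\sin\sigma)$, the last claim follows.
\end{proof}

For $h\in[\pi/2,\pi]$, define
\begin{align}
Q(h)=2c\cos^2h-2r+d\sin\tau(h).
\end{align}
Let $\langle x\rangle$ denote the point of $[0,1]$ nearest to $x$, and set
\begin{align*}
h_2&=\pi-\arccos\sqrt{\left\langle\frac{2r-d\sin\sigma}{2c}\right\rangle},\\
h_3&=\pi-\arcsin\left\langle\frac{d+\sqrt{d^2+16c\mu}}{4c}\right\rangle .
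\end{align*}
Let $h_Q=h_2$ if $h_2\le\sigma$, and $h_Q=h_3$ otherwise.

\begin{lemma}\label{lem:Q}
The function $Q$ is negative on $[\pi/2,h_Q)$ and positive on $(h_Q,\pi]$.
\end{lemma}
\begin{proof}
For $h\le\sigma$, $Q$ agrees with $2c\cos^2h-2r+d\sin\sigma$. This function is strictly increasing on $[\pi/2,\pi]$, negative before $h_2$, and positive after $h_2$. For $h\ge\sigma$, $Q$ agrees with $2\mu+d\sin h-2c\sin^2h$. This quadratic in $\sin h$ has one negative root and the positive root that appears in $h_3$. So it is negative before $h_3$ and positive after $h_3$.

The two expressions agree at $h=\sigma$. Hence, $Q(h)\ge0$ implies $Q(h')>0$ for all $h'>h$. If $h_2\le\sigma$, the sign pattern is therefore determined by the first expression. If $h_2>\sigma$, then $Q<0$ for $h\le\sigma$, and it is determined by the second.
\end{proof}

\begin{lemma}\label{lem:hstar}
The function $f(h)=F(I_h)$ has a unique minimizer on $[\delta,\pi]$, namely
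\begin{align}\label{eq:hstar}
h_*=\max\{\delta,\min\{h_K,h_Q\}\},
\end{align}
and $f(h_*)<\infty$. Moreover, $h_*<\pi$, and $h_*<h_K$ in case (K3).
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:shrink}, $f(h)>f(h_K)$ for $h>h_K$. By Lemma~\ref{lem:g}, $f(h_K)$ is finite, and $f(h)=\infty$ if $h<h_K$ and $h\le\pi/2$. Hence, if $h_K=\delta$ or $h_K\le\pi/2$, the minimizer is $h_K$, which equals $h_*$.

Let $h_K>\max(\delta,\pi/2)$. For $h\in[\delta,h_K]$ with $h>\pi/2$, Lemma~\ref{lem:g} and \eqref{eq:wh} give
\[
f(h)=2ch+\frac{d\cos(\tau(h)-h)-2r\sin h}{\cos h}.
\]
This includes $h=h_K$, where \eqref{eq:cone} is an equality. The function is continuous, and differentiation on each side of $\sigma$ gives
\[
f'(h)=Q(h)/\cos^2h .
\]
If $\delta\le\pi/2$, then \eqref{eq:cone} fails at $h=\pi/2$. By \eqref{eq:wh}, this means $Q(\pi/2)<0$, so $h_Q>\pi/2$. In every case, Lemma~\ref{lem:Q} now shows that the minimizer is the point of $[\delta,h_K]$ nearest to $h_Q$, which is $h_*$.

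In cases (K1) and (K2), $h_*\le h_K<\pi$. In case (K3), $\delta<h_K$ and $Q(h_K)=2\mu\cos^2h_K>0$, so $h_*<h_K$.
\end{proof}

A path $P(\Delta)$ can now be written down. In cases 2) and 3) below, $h=h_*$ and $\tau=\tau(h_*)$.
\begin{enumerate}
\item If $\delta\ge\pi$ or $h_K=\delta$, write $D-2r\sin\delta=\ell e^{i\theta}$ with $\ell\ge0$ and $|\theta|\le\delta$, and set
\begin{align}\label{eq:P1}
P(\Delta)=L_{\delta+\theta}\,S_\ell\,L_{\delta-\theta}.
\end{align}
\item If $\delta<h_*=h_K$, let $\ell=\sqrt{|Z|^2-r^2}$, and set
\begin{align}\label{eq:P2}
P(\Delta)=L_{2h}\,S_\ell\,R_{2h-\Delta}.
\end{align}
\item If $h_*<h_K$, set
\begin{align}\label{eq:P3}
P(\Delta)=R_{\tau-\sigma}\,S_{\ell_a}\,L_{2h}\,S_{\ell_b}\,R_{2h-\Delta-(\tau-\sigma)},
\end{align}
where
\begin{align*}
\ell_a&=\frac{d\sin(2h-\tau)-2r\sin^2h}{\sin2h},\\
\ell_b&=\frac{d\sin\tau-2r\sin^2h}{\sin2h}.
\end{align*}
\end{enumerate}
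For $\Ima D<0$, the path $P(\Delta)$ is defined through reversal, and for $\Delta<0$, through mirroring.

\begin{theorem}\label{thm:class}
For every pair of configurations and every $\Delta\in\alpha_f-\alpha_0+2\pi\mathbb{Z}$, the path $P(\Delta)$ is $\Delta$-optimal. If $0<\Delta<2\pi$ and $D\notin(-\infty,0]$, it is the only $\Delta$-optimal path.
\end{theorem}
\begin{proof}
By the symmetries, assume $\Delta\ge0$ and $\Ima D\ge0$. The function $F$ is minimized by $[-\delta,\delta]$ if $\delta\ge\pi$. Otherwise, it is minimized by $I_{h_*}$, by Lemmas~\ref{lem:pos} and \ref{lem:hstar}. The path $P(\Delta)$ is the skeleton of this interval, with a minimizing measure inserted. For \eqref{eq:P1}, this follows from Lemma~\ref{lem:g}. For \eqref{eq:P2}, Lemma~\ref{lem:hstar} shows that case (K2) applies, and it gives the measure. For \eqref{eq:P3}, statement 3) of Lemma~\ref{lem:g} applies because $f(h_*)<\infty$, and the stated lengths solve
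\[
de^{i\tau}-2re^{ih}\sin h=\ell_a+\ell_be^{2ih}.
\]
Lemma~\ref{lem:red} now gives $\Delta$-optimality.

Under the additional assumptions, the minimizing interval is unique by Lemmas~\ref{lem:pos} and \ref{lem:hstar}. Since its length is less than $2\pi$, the minimizing measure is unique. Since $\Delta>0$, the skeleton is unique, and it passes only once through each heading that carries mass. Uniqueness follows from Lemma~\ref{lem:red}.
\end{proof}

\begin{remark}
The path \eqref{eq:P3} is of type $SLS$ if $h_*=\delta$, of type $SLSR$ if $\delta<h_*\le\sigma$, and of type $RSLSR$ if $h_*>\sigma$. Since $Q(h)=2\mu\cos^2h+\ell_b\sin2h$, the equation $Q(h)=0$ reads $\ell_b=-\mu\cot h$. This is the relation between the arc angle and the segment length found in \cite[Lemmas 12 and 13]{KDMC}.
\end{remark}

\subsection{Candidate paths for given configurations}

A path will be called \emph{dominant} if its cost is strictly less than $V(\Delta')$ for every other net turn $\Delta'$ between its end configurations. A dominant path that is the only $\Delta$-optimal path is the only optimal path. Since $V(\Delta')\ge\min(c_L,c_R)|\Delta'|$, every path of sufficiently small cost is dominant.

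\begin{lemma}\label{lem:stab}
Let $\gamma$ be dominant. If the end configurations, net turns, and costs of paths $\gamma_n$ converge to those of $\gamma$, then $\gamma_n$ is dominant for all large $n$.
\end{lemma}
\begin{proof}
Suppose not. Along a subsequence, there are paths $\gamma_n'$ with the end configurations of $\gamma_n$, with $J(\gamma_n')\le J(\gamma_n)$, and with net turns that differ from those of $\gamma_n$ by $2\pi k_n\ne0$. The costs are bounded, so $k_n=k$ may be assumed constant. After passing to a further subsequence and mirroring if necessary, the net turns of $\gamma_n'$ are non-negative.

By Lemma~\ref{lem:red}, the heading ranges of $\gamma_n'$ are bounded, and so are the masses of their minimizing measures. A subsequence of the ranges converges to an admissible interval $I$, while the measures converge weakly to a measure $\nu$ on $I$. For the limiting data, $\int e^{i\theta}d\nu=w(I)$. Passing to the limit in \eqref{eq:lower} and applying Lemma~\ref{lem:red} gives $V(\Delta+2\pi k)\le J(\gamma)$, where $\Delta$ is the net turn of $\gamma$. This contradicts dominance.
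\end{proof}

By mirroring, it suffices to treat $c_L\le c_R$. The replacement of a full turn in the next proof is familiar from the unweighted problem; see \cite{Sussmann,Bui}.

\begin{theorem}\label{thm:three}
Let $c_L\le c_R$, and let $\Delta_0\in(0,2\pi]$ be congruent to $\alpha_f-\alpha_0$ modulo $2\pi$. The cheapest of
\[
P(\Delta_0-2\pi),\qquad P(\Delta_0),\qquad P(\Delta_0+2\pi)
\]
is an optimal path. If $c_L=c_R$, the third may be omitted. No other omission is possible: each of the first two paths, and also the third if $c_L<c_R$, is strictly the cheapest for some pair of configurations.
\end{theorem}
\begin{proof}
For $\Delta\ge2\pi$, \eqref{eq:P1} gives
\begin{align}\label{eq:big}
V(\Delta)=c_L\Delta+d_L,
\end{align}
where $d_L=|z_f-z_0-2r_L\sin\delta|$ is the distance between the centers of the initial and final left turning circles. This distance does not depend on the choice of $\Delta$. By \eqref{eq:big} and its mirror image, $V$ attains its minimum, and does so at a net turn with $|\Delta|<4\pi$.

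Let $-4\pi<\Delta\le-2\pi$, so that $P(\Delta)=R_uS_\ell R_v$ with $u+v\ge2\pi$. Choose $u'\in[0,u]$ and $v'\in[0,v]$ with $u'+v'=2\pi$, and replace the subpath $R_{u'}S_\ell R_{v'}$ by $L_{v'}S_\ell L_{u'}$. In both subpaths, the arcs add up to a full circle, and the straight segments have the same direction. Thus, the end configurations are unchanged, and
\[
V(\Delta+4\pi)\le V(\Delta)+2\pi(c_L-c_R)\le V(\Delta).
\]
Hence, the net turns in $(-2\pi,4\pi)$ suffice. If $c_L=c_R$, the mirrored argument also removes those in $(2\pi,4\pi)$. This proves the first two claims.

For small $\varepsilon>0$, the arcs $R_\varepsilon$ and $L_\varepsilon$ are dominant. Their net turns are $\Delta_0-2\pi$ and $\Delta_0$, respectively, so these two candidates are needed.

Finally, let $0<\ell<\pi(c_R-c_L)$. The path $L_\pi S_\ell L_\pi$ ends directly behind its starting point, and costs $2\pi c_L+\ell<\pi c$. A path with the same ends and zero net turn has a heading range of length at least $\pi$, so it costs at least $\pi c$ by \eqref{eq:lower}. A path with net turn at most $-2\pi$ costs at least $2\pi c_R>\pi c$. Together with \eqref{eq:big}, this shows that $L_\pi S_\ell L_\pi$ is dominant. By Lemma~\ref{lem:stab}, so is $L_\pi S_\ell L_{\pi+\varepsilon}$ for small $\varepsilon>0$, and its net turn is $\Delta_0+2\pi$.
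\end{proof}

\subsection{Optimal path types}

In this subsection, the two configurations are distinct, and no order between $c_L$ and $c_R$ is assumed. A type \emph{occurs} if some optimal path has this type. It is \emph{indispensable} if it is the type of the only optimal path between some two configurations. A list of types is \emph{sufficient} if any two configurations are joined by an optimal path whose type is in the list. The relevant types are grouped in Table~\ref{tab:types}. The list of \cite{KDMC} is $\cT_0\cup\cT_L\cup\cT_R$.

\begin{table}[htb!]
\centering
\caption{Path types, and the conditions under which they occur (Theorem~\ref{thm:types})}
\label{tab:types}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Group} & \textbf{Types} & \textbf{Condition}\\ \hline
$\cT_0$ & $S$, $C$, $SC$, $CS$, $LR$, $RL$, $CSC$ & always\\
 & ($13$ types) & \\ \hline
$\cT_L$ & $SLS$, $SLSR$, $RSLS$, $RSLSR$ & $c_R>\rho$\\ \hline
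$\cT_R$ & $SRS$, $SRSL$, $LSRS$, $LSRSL$ & $c_L>\rho$\\ \hline
$\cT_\times$ & $SLSRS$, $SRSLS$ & $\pi|c_L-c_R|<2r$\\ \hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:list}
Every optimal path has a type in Table~\ref{tab:types}, and each of its arcs that lies between two straight segments has an angle greater than $\pi$.
\end{lemma}
\begin{proof}
The table is invariant under the symmetries, so assume $\Delta\ge0$ and $\Ima D\ge0$. The path has the form given in Lemma~\ref{lem:red}, and its heading range $I$ minimizes $F$. Let $w=w(I)$.

Suppose that $w\in K(I)$ and $h=\delta$. The skeleton is one left arc, and all straight segments have the same direction. Two separate straight segments would enclose a full circle, which could be deleted. So the type is $LSL$, $LS$, $SL$, $L$, or $S$.

Suppose that $w\in K(I)$ and $h>\delta$. Then $\delta<\pi$ and $h=h_*<\pi$. Also, $d>0$, since otherwise $w=-2re^{im}\sin h\notin K(I)$. By Lemma~\ref{lem:pos}, $I=I_{h_*}$, after a reversal if necessary. Thus, $h_*=h_K$, case (K2) applies, and the path is \eqref{eq:P2}. Its type is $LSR$ or $LR$.

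Suppose that $w\notin K(I)$. Then $2h>\pi$, and straight segments appear at both headings $a$ and $b$ and nowhere else. If $\Delta>0$, or if $a<0<b$, a skeleton passes through each of these headings once. The type is then in $\cT_L\cup\cT_R$. Otherwise, $\Delta=0$, and $a=0$ or $b=0$. If $a=0$, the skeleton is $L_{2h}R_{2h}$, and it has heading $a$ at both ends. The type is then $SLSR$, $LSRS$, or $SLSRS$. If $b=0$, the letters $L$ and $R$ are exchanged. In all these cases, an arc between two straight segments has angle $2h$.
\end{proof}

Whether $\cT_L$ and $\cT_R$ occur will be decided by the half circles. Define $\theta_*=\arctan\sqrt{\mu/r}$ and
\begin{align}\label{eq:rho}
\rho=\frac1\pi\max\left\{c\,\theta_*-\sqrt{r\mu},\ \frac{\pi c-2r}{4}\right\}.
\end{align}
It should be noted that $0<\rho<c/2$.

\begin{lemma}\label{lem:half}
The arc $R_\pi$ is dominant if and only if $c_L>\rho$. If $c_L\le\rho$, its end configurations are joined, at no greater cost, by a path of type $RSLSR$ or $LSL$. The mirrored statements hold for $L_\pi$, with $c_R$ in place of $c_L$.
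\end{lemma}
\begin{proof}
The arc costs $\pi c_R$, and every path with another negative net turn costs at least $3\pi c_R$. By \eqref{eq:big}, only $\Delta=\pi$ and $\Delta=3\pi$ remain to be examined. In both cases, $D=0$.

For $\Delta=\pi$, case (K3) gives $h_K=\pi$, and $h_*=h_Q=\pi-\theta_*$. The path $P(\pi)$ has type $RSLSR$, with $\ell_a=\ell_b=\sqrt{r\mu}$. Therefore,
\[
V(\pi)=2c(\pi-\theta_*)+2\sqrt{r\mu}-\pi c_R .
\]
This exceeds $\pi c_R$ exactly when $\pi c_L>c\,\theta_*-\sqrt{r\mu}$.

For $\Delta=3\pi$, the path is $P(3\pi)=L_{3\pi/2}S_{2r}L_{3\pi/2}$, and $V(3\pi)=3\pi c_L+2r$. This exceeds $\pi c_R$ exactly when $4\pi c_L>\pi c-2r$.
\end{proof}

\begin{lemma}\label{lem:family}
Let $\varepsilon>0$ be sufficiently small, $h=\pi/2+\varepsilon$, and $\ell=\mu\tan\varepsilon$. If $(p,q)$ is one of $(0,0)$, $(0,\varepsilon)$, $(\varepsilon,\varepsilon)$, and $(0,2h)$, then the path
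\[
\gamma_{p,q}=R_p\,S_\ell\,L_{2h}\,S_\ell\,R_q
\]
is $\Delta$-optimal for its net turn $\Delta$. In the first three cases, it is the only $\Delta$-optimal path.
\end{lemma}
\begin{proof}
Here, $\delta=h-(p+q)/2$, and the heading range has half-length $h$ and midpoint $m=(q-p)/2$. By \eqref{eq:meas}, $D=de^{im}$, where
\[
d=2r\sin h+2\ell\cos h\in(0,2r\sin h)
\]
for small $\varepsilon$. Thus, $\psi=m\in[0,\pi)$, and $\sigma=h-p$ equals $h$ or $\pi/2$. In particular, $0<d<2r\sin\sigma$. By Lemma~\ref{lem:hK}, $h_K=\pi-\arcsin\frac{d}{2r}>h$. Further, $\tau(h)=h$, and
\[
Q(h)=2\mu\cos^2h+\ell\sin2h=0 .
\]
Hence, $h_*=h_Q=h$, and \eqref{eq:P3} is the path $\gamma_{p,q}$. Both claims follow from Theorem~\ref{thm:class}.
\end{proof}

\begin{theorem}\label{thm:types}
Let $r_L,r_R>0$ and $\mu_L,\mu_R\ge0$ with $\mu_L+\mu_R>0$. A type occurs if and only if it is in Table~\ref{tab:types} and the condition in its row holds. Every occurring type outside $\cT_\times$ is indispensable, and these types form a sufficient list. Consequently, there is a unique smallest sufficient list, and its size is
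\[
\begin{cases}
21,&\text{if }\min(c_L,c_R)>\rho,\\
17,&\text{if }\min(c_L,c_R)\le\rho .
\end{cases}
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:list}, only the types in the table have to be examined.

\emph{The group $\cT_0$.} A straight segment is the only optimal path between its ends, since the cost is at least the length. The other examples are built from segments of size $O(\varepsilon)$, so they are dominant for small $\varepsilon$.

Consider $L_uS_\ell L_v$ with $u,v,\ell\in\{0,\varepsilon\}$ and $u+v>0$. This path has the form \eqref{eq:P1}, with $\Rea D>0$ and $0<\Delta<2\pi$. By Theorem~\ref{thm:class}, it is the only $\Delta$-optimal path.

Next, consider $L_{2\varepsilon}S_\ell R_\varepsilon$ with $\ell\in\{0,\varepsilon\}$. Here, $\delta=\varepsilon/2$ and
\[
D=2re^{i\varepsilon/2}\sin\varepsilon+\ell e^{3i\varepsilon/2},
\]
so $\psi\in[\varepsilon/2,3\varepsilon/2]$ and $\sigma\ge\varepsilon$. The vector $w(I_\delta)=r\int_{\delta}^{3\delta}e^{i\theta}d\theta+\ell e^{3i\delta}$ has its argument in $(\delta,3\delta]$, so (K1) fails. By \eqref{eq:Z}, case (K2) holds with $h_1=\varepsilon$. Thus, $h_*=h_K=\varepsilon$, the path is \eqref{eq:P2}, and it is again the only $\Delta$-optimal path. With the two symmetries, these examples show that all $13$ types are indispensable.

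\emph{The groups $\cT_L$ and $\cT_R$.} By mirroring, it suffices to treat $\cT_L$. Let $c_R>\rho$, so that $L_\pi$ is dominant. As $\varepsilon\to0$, the paths $\gamma_{0,0}$, $\gamma_{0,\varepsilon}$, and $\gamma_{\varepsilon,\varepsilon}$ converge to $L_\pi$ in the sense of Lemma~\ref{lem:stab}. By Lemmas~\ref{lem:stab} and \ref{lem:family}, each is the only optimal path between its ends when $\varepsilon$ is small. Their types are $SLS$, $SLSR$, and $RSLSR$, and reversal gives $RSLS$.

Let $c_R\le\rho$, and suppose that an optimal path has a type in $\cT_L$. By Lemma~\ref{lem:list}, it contains a subpath $L_\pi S_\ell$ with $\ell>0$, and this subpath is optimal. By Lemma~\ref{lem:half}, the half circle can be replaced by a path of type $LSRSL$ or $RSR$ at no greater cost. The result is an optimal path of type $LSRSLS$ or $RSRS$, which contradicts Lemma~\ref{lem:list}.

\emph{The group $\cT_\times$.} The path $L_\pi S_\ell R_\pi$ costs $\pi c+\ell$. Its end headings are equal, and its end positions are $\sqrt{4r^2+\ell^2}$ apart. By \eqref{eq:big} and its mirror image, the least cost between these configurations with a non-zero net turn is
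\begin{align}\label{eq:loop}
2\pi\min(c_L,c_R)+\sqrt{4r^2+\ell^2}.
\end{align}
By Lemma~\ref{lem:list}, an optimal path of type $SLSRS$ contains such a subpath with $\ell>0$. Then \eqref{eq:loop} is at least $\pi c+\ell$. Since $\sqrt{4r^2+\ell^2}<2r+\ell$, it follows that $\pi|c_L-c_R|<2r$.

Conversely, if this inequality holds, then \eqref{eq:loop} with $\ell=0$ shows that $L_\pi R_\pi$ is dominant. By Lemmas~\ref{lem:stab} and \ref{lem:family}, $\gamma_{0,2h}$ is optimal for small $\varepsilon$. Its end headings are equal. Moving half of its first straight segment to its end therefore gives an optimal path of type $SLSRS$. Mirroring settles $SRSLS$.

\emph{The smallest list.} Some path $P(\Delta)$ is always optimal, and its type is never in $\cT_\times$. Hence, the occurring types outside $\cT_\times$ form a sufficient list. They are all indispensable, so every sufficient list contains them. Finally, $\max(c_L,c_R)\ge c/2>\rho$, so at least one of $\cT_L$ and $\cT_R$ occurs. Both occur exactly when $\min(c_L,c_R)>\rho$.
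\end{proof}

\begin{remark}
It was shown in \cite[Lemma 15]{KDMC} that the types in $\cT_\times$ are redundant. Theorem~\ref{thm:types} adds that they are nevertheless optimal for some configurations exactly when $\pi|c_L-c_R|<2r$.
\end{remark}

\section{Results}

The formulas are first applied to the example of \cite{KDMC}, in which the vehicle must return to its starting point with the opposite heading, and $r_L=r_R=\mu_L=\mu_R=1$. By Theorem~\ref{thm:three}, only $P(\pi)$ and $P(-\pi)$ are needed. They are mirror images of each other, so both are optimal. For $\Delta=\pi$, the data are $D=2$ and $\sigma=\pi/2$. Hence, $h_K=5\pi/6$, and
\[
h_*=h_Q=\pi-\arcsin\frac{1+\sqrt{33}}{8}\approx122.53^\circ .
\]
The path \eqref{eq:P3} has outer arcs of about $32.53^\circ$, a middle arc of about $245.07^\circ$, and straight segments of length about $1.28$. Its mirror image is the $LSRSL$ path reported in \cite{KDMC}.

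Both list sizes in Theorem~\ref{thm:types} arise. If $c_L=c_R$, all $21$ types are indispensable, because $\rho<c/2$. In contrast, let $r_L=r_R=1$ and $\mu_L=0$. The second term in \eqref{eq:rho} gives $\rho\ge c_L$ as soon as $\mu_R\ge2+4/\pi$, and no type in $\cT_R$ is then ever optimal. More generally, $\rho/c\to1/2$ as $\mu/r\to\infty$. Thus, for fixed radii and any fixed ratio $\mu_L:\mu_R$ other than $1:1$, the smallest list has $17$ members once the penalties are large enough.

Finally, the three candidates of Theorem~\ref{thm:three} can all be optimal at once. By the intermediate value theorem, some $\theta\in(0,\pi/2)$ satisfies
\[
\theta-\sin\theta\cos\theta=\frac{\pi}{4}-\frac{\cos^2\theta}{2}.
\]
For $r=\cos^2\theta$ and $\mu=\sin^2\theta$, the two terms in \eqref{eq:rho} are equal, and $c=1$. Choose $r_L=\rho r$ and $\mu_L=\rho\mu$, so that $c_L=\rho<c_R$. The proof of Lemma~\ref{lem:half} shows that the ends of $R_\pi$ are then joined by three optimal paths, with net turns $-\pi$, $\pi$, and $3\pi$.

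\section{Conclusion}

For non-negative turn penalties that are not both zero, the weighted Markov-Dubins problem with a prescribed net turn was reduced to a minimization in one variable and solved in closed form. An optimal path between two configurations is then found by comparing three explicit paths, or two if $c_L=c_R$. The smallest sufficient list of types was determined for all values of the parameters. The list of $21$ types in \cite{KDMC} cannot be shortened when $\min(c_L,c_R)>\rho$. Otherwise, exactly four of its types are never optimal, and the remaining $17$ are all needed.

\end{document}
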